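# A short proof of the utility guarantee for private two-party distance covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vepakomma, Pushpita and Raskar analysed a private estimator of distance covariance through a decomposition theorem and a concentration bound on its error term. We give short, self-contained proofs of both. The decomposition takes one chain of inequalities and holds in absolute value. The concentration bound follows from $2rs\le r^2+s^2$ and one Gaussian integral, with the original constants and a failure probability smaller by a factor of at least $n$, the sample size. The original decomposition is printed as an equality but derived as an inequality. We prove the inequality and show that equality holds only when every term vanishes.

## 1 Introduction

Distance covariance [Székely et al., 2007] detects nonlinear dependence between random vectors. In the protocol of [Vepakomma et al., 2021], referred to below as VPR, Alice releases noisy random projections of her sample, and Bob estimates the distance covariance between her data and his own.

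**Problem statement:** How far can Alice's noise move Bob's estimate, and how little is needed to prove the bound?

### 1.1 Motivation

The following works are closest to ours.

1. **The original utility analysis.** The guarantee of VPR consists of their Theorems 1 and 2. The first is obtained by expanding the estimator and applying triangle inequalities term by term. The proof of the second bounds moment generating functions of folded normal variables, optimizes a Chernoff parameter for each row of two distance matrices, multiplies probabilities, and takes a union bound over the rows. Its estimate for a single row is false (Appendix B), so the explicit constants require a different argument. We know of no other proof. The later work [Vepakomma et al., 2022] analyses a different mechanism.

2. **Algebra of distance covariance.** We use the $\mathcal U$-centered distance matrix of [Székely and Rizzo, 2014]. The projected estimator is due to [Huang and Huo, 2017], who also bound it by second moments in their Appendix B.4.

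3. **Products of Gaussian variables.** Bounding a product by a sum of squares before taking an exponential moment is the standard way to show that a product of sub-Gaussian variables is sub-exponential [Vershynin, 2018, Section 2.7]. We apply this device to the whole error term at once.

### 1.2 Contributions

1. We prove the decomposition in two-sided form and determine when it is an equality.
2. We prove the explicit Gaussian error bound with no row estimates, optimization or union bound.
3. We bound the entire error by less than a quarter of the original bound on one of its two terms.

The mechanism is unchanged, and we make no new claim about its privacy.

## 2 Preliminaries

Throughout, $n\ge4$ and $|\cdot|$ is the Euclidean norm. For $x,y,z\in\mathbb R^n$ put
$$a_{ij}=|x_i-x_j|,\qquad b_{ij}=|y_i-y_j|,\qquad d_{ij}=|z_i-z_j|.$$
A dot denotes summation over an index, and $\sum_{i\ne j}$ runs over ordered pairs.

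### 2.1 Sample estimators

**a.) Unbiased sample distance covariance.** This is the statistic
$$\Omega_n(x,y)=\frac{\sum_{i\ne j}a_{ij}b_{ij}}{n(n-3)}-\frac{2\sum_i a_{i\cdot}b_{i\cdot}}{n(n-2)(n-3)}+\frac{a_{\cdot\cdot}b_{\cdot\cdot}}{n(n-1)(n-2)(n-3)}.$$
Collecting the coefficient of $a_{ij}=a_{ji}$ gives
$$\Omega_n(x,y)=\frac{\sum_{i\ne j}a_{ij}B_{ij}}{n(n-3)},\qquad B_{ij}=\Big(b_{ij}+\frac{b_{\cdot\cdot}}{(n-1)(n-2)}\Big)-\frac{b_{i\cdot}+b_{j\cdot}}{n-2}.\tag{1}$$

**b.) Random projected distance covariance.** Alice holds $X_1,\dots,X_n\in\mathbb R^p$ and Bob holds $Y_1,\dots,Y_n\in\mathbb R^q$. Given directions $u_k,v_k$ for $1\le k\le K$, let $x^k=(u_k^TX_i)_{i\le n}$ and $y^k=(v_k^TY_i)_{i\le n}$. Then
$$\overline\Omega(X,Y)=\frac{C_pC_q}{K}\sum_{k=1}^K\Omega_n(x^k,y^k),\qquad C_p=\frac{\sqrt\pi\,\Gamma((p+1)/2)}{\Gamma(p/2)}.$$

## 3 Method

### 3.1 Approach

Alice adds a noise vector $z^k\in\mathbb R^n$ to her $k$th projection. We allow any dependence between different values of $k$, so the noise may be fresh or, as in the notation of VPR, a single vector $N$. Write
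$$\overline\Omega^{dp}(X,Y)=\frac{C_pC_q}{K}\sum_k\Omega_n(x^k+z^k,y^k),\qquad \overline\Omega(N,Y)=\frac{C_pC_q}{K}\sum_k\Omega_n(z^k,y^k).$$
The error term of VPR is $R=C\sum_kT_k$, where
$$C=\frac{4C_pC_q}{Kn(n-2)(n-3)},\qquad T_k=\sum_{i=1}^n\Big(\sum_{l=1}^n|z^k_i-z^k_l|\Big)\Big(\sum_{l=1}^n|y^k_i-y^k_l|\Big).$$
When $k$ is fixed we drop it, so that $T=\sum_i d_{i\cdot}b_{i\cdot}$.

Our proofs rest on two observations. First, (1) is linear in Alice's distances, and the noise moves $a_{ij}$ by at most $d_{ij}$. Second, $T\le n(n-1)(|y|^2+|z|^2)$, so a single sum of squares controls the error term.

### 3.2 Utility results

**Theorem 1 (Decomposition theorem).** *For all data, directions and noise vectors,*
$$\big|\overline\Omega^{dp}(X,Y)-\overline\Omega(X,Y)\big|\le\overline\Omega(N,Y)+R.$$

The proof is in Appendix A. Without the absolute value, this is the inequality that VPR derive in their appendix. The equality sign in their statement is false whenever $R>0$ (Appendix B).

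The error bound of VPR reads
$$\mathbb P\{CT_k<Cn^3t_1t_2\}\ge1-n(\alpha_1+\alpha_2-\alpha_1\alpha_2).\tag{2}$$
In their statement, $\alpha_1$ and $\alpha_2$ are bounds on the tails of the row sums. In their proof, the coordinates of $y^k$ and $z^k$ are independent Gaussians of variances $\sigma_1^2$ and $\sigma_2^2$, and
$$\alpha_j=2^n\exp\Big(-\frac{n^2t_j^2}{4(n-1)\sigma_j^2}\Big),\qquad j=1,2.\tag{3}$$
We prove both forms.

**Theorem 2 (Error bound).** *Let $t_1,t_2>0$, and let $y^k$ and $z^k$ be independent.*

*(i) If $y^k\sim\mathcal N(0,\sigma_1^2I_n)$ and $z^k\sim\mathcal N(0,\sigma_2^2I_n)$, then*
$$\mathbb P\{T_k\ge n^3t_1t_2\}\le\beta:=2^n\exp\Big(-\frac{n^2t_1t_2}{4(n-1)\sigma_1\sigma_2}\Big).\tag{4}$$
*In particular, suppose that $0<\alpha\le1$ and*
$$t_j>2\sigma_j\sqrt{\frac{n-1}{n}\Big(\log2-\frac{\log\alpha}{n}\Big)},\qquad j=1,2.\tag{5}$$
*Then, with the values (3), we have $\beta\le\max(\alpha_1,\alpha_2)<\alpha$, and (2) holds even with its factor $n$ replaced by $1$.*

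*(ii) For arbitrary distributions, (2) holds whenever $\alpha_1,\alpha_2\in[0,1]$ satisfy $\mathbb P\{b_{i\cdot}\ge nt_1\}\le\alpha_1$ and $\mathbb P\{d_{i\cdot}\ge nt_2\}\le\alpha_2$ for every $i$.*

The proof is in Appendix A.1.

**Bounding the remaining term.** The same sum of squares controls $\overline\Omega(N,Y)$ and the total error. It also handles all $K$ projections together, and unit directions with arbitrary data.

**Corollary 3 (Total error).** *Suppose the Gaussian model of Theorem 2(i) holds for each $k$. With probability at least $1-\beta$, we have both $R<KCn^3t_1t_2$ and*
$$\max\Big\{\big|\overline\Omega^{dp}(X,Y)-\overline\Omega(X,Y)\big|,\ \big|\overline\Omega(N,Y)\big|\Big\}<\frac{C_pC_q\,n^2t_1t_2}{(n-1)(n-3)}<\frac14KCn^3t_1t_2.$$
*The Gaussian assumption on the $y^k$ may be replaced by the conditions $|v_k|=1$ and $\frac1n\sum_i|Y_i|^2\le\sigma_1^2$.*

The proof is in Appendix A.2.

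## 4 Conclusion

The utility guarantee of VPR follows from the linearity of the estimator in one distance matrix and from Markov's inequality for one sum of squares. Treating the rows together shortens the proof, and it recovers explicit constants that fail for individual rows.

## 5 Future work

At fixed noise level, these bounds do not tend to zero as $n$ grows. No bound on $R$ can, since in the Gaussian model $\mathbb ET_k=\frac4\pi n(n-1)^2\sigma_1\sigma_2$. A natural next step is to separate the bias caused by the noise from the fluctuation around it.

## Appendix A. Proof of the decomposition theorem

Fix $k$. Replacing $x$ by $x+z$ changes $a_{ij}$ by at most $d_{ij}$. By (1), $B_{ij}$ has the form $r-s$ with $r,s\ge0$, and $|r-s|\le(r-s)+2s$. Hence
$$\begin{aligned}n(n-3)\,\big|\Omega_n(x+z,y)-\Omega_n(x,y)\big|&\le\sum_{i\ne j}d_{ij}|B_{ij}|\\&\le\sum_{i\ne j}d_{ij}\Big(B_{ij}+2\,\frac{b_{i\cdot}+b_{j\cdot}}{n-2}\Big)\\&=n(n-3)\,\Omega_n(z,y)+\frac{4T}{n-2}.\end{aligned}\tag{6}$$
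Multiply by $C_pC_q/(Kn(n-3))$ and sum over $k$. ∎

### A.1 Proof of the error bound

**(i)** Dividing $y,t_1$ by $\sigma_1$ and $z,t_2$ by $\sigma_2$, we may assume $\sigma_1=\sigma_2=1$. Put $Q=|y|^2+|z|^2$. We have $\sum_{i\ne j}d_{ij}^2=2n|z|^2-2(\sum_iz_i)^2\le2n|z|^2$, and likewise for $b$. So $2rs\le r^2+s^2$ gives
$$T=\sum_i\sum_{j\ne i}\sum_{l\ne i}d_{ij}b_{il}\le\frac{n-1}{2}\sum_{i\ne j}\big(d_{ij}^2+b_{ij}^2\big)\le n(n-1)Q.\tag{7}$$
A standard normal $g$ has $\mathbb Ee^{g^2/4}=(2\pi)^{-1/2}\int e^{-s^2/4}ds=\sqrt2$, so $\mathbb Ee^{Q/4}=2^n$. By Markov's inequality,
$$\mathbb P\{T\ge n^3t_1t_2\}\le\mathbb P\Big\{Q\ge\frac{n^2t_1t_2}{n-1}\Big\}\le2^n\exp\Big(-\frac{n^2t_1t_2}{4(n-1)}\Big)=\beta.$$
This is (4). Condition (5) says exactly that $\alpha_j<\alpha$. Since $t_1t_2\ge\min(t_1^2,t_2^2)$, we get $\beta\le\max(\alpha_1,\alpha_2)\le\alpha_1+\alpha_2-\alpha_1\alpha_2$.

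**(ii)** Here the row estimates are hypotheses, and only the final union bound of VPR is needed. If $T\ge n^3t_1t_2$, then some $i$ has $b_{i\cdot}\ge nt_1$ or $d_{i\cdot}\ge nt_2$. By independence, this has probability at most $1-(1-\alpha_1)(1-\alpha_2)$ for each $i$. Sum over $i$. ∎

### A.2 Proof of the bound on the total error

Rescale as in A.1, dividing $x$ by $\sigma_2$ as well. The rows of the symmetric array $B$ sum to zero:
$$\sum_{j\ne i}B_{ij}=b_{i\cdot}+\frac{b_{\cdot\cdot}}{n-2}-\frac{(n-2)b_{i\cdot}+b_{\cdot\cdot}}{n-2}=0.$$
Since $B_{ij}-b_{ij}$ has the form $f_i+f_j$, it follows that $\sum_{i\ne j}B_{ij}^2=\sum_{i\ne j}B_{ij}b_{ij}$. Cauchy–Schwarz then gives $\sum_{i\ne j}B_{ij}^2\le\sum_{i\ne j}b_{ij}^2$. By the first line of (6),
$$\big|\Omega_n(x+z,y)-\Omega_n(x,y)\big|\le\frac{\sum_{i\ne j}(d_{ij}^2+b_{ij}^2)}{2n(n-3)}\le\frac{Q}{n-3}.\tag{8}$$
Taking $x=0$ gives the same bound for $|\Omega_n(z,y)|$.

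Let $\overline Q$ be the average of $Q_k=|y^k|^2+|z^k|^2$ over $k$. By convexity, $\mathbb Ee^{\overline Q/4}\le\frac1K\sum_k\mathbb Ee^{Q_k/4}\le2^n$. Thus $\overline Q<n^2t_1t_2/(n-1)$ with probability at least $1-\beta$. On this event, averaging (7) and (8) over $k$ gives all the stated bounds.

Under the alternative hypothesis, $|y^k|^2\le n$ after rescaling. Then $\mathbb Ee^{Q_k/4}\le e^{n/4}2^{n/2}\le2^n$, and the same argument applies. ∎

## Appendix B. Remarks on the original statements

These remarks explain the form of Theorems 1 and 2. The proofs above do not use them.

1. **The printed equality holds exactly when $R=0$.** A nonconstant vector has all row sums of its distance matrix positive. So $T>0$ exactly when $y$ and $z$ are both nonconstant. In that case both parts of every $B_{ij}$ in (1) are positive and some $d_{ij}$ is positive, so the second inequality in (6) is strict. If $y$ or $z$ is constant, every line of (6) is zero. Theorem 1 is therefore strict when $R>0$, and reads $0\le0$ otherwise.

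2. **The values (3) do not bound single rows.** The proof in VPR asserts that $\mathbb P\{d_{i\cdot}\ge nt_2\}\le\alpha_2$. Take $\sigma_2=1$ and $t_2=2$, so that $\alpha_2\le(2/e)^n\to0$. We have $d_{1\cdot}\ge|\sum_j(z_1-z_j)|$, and this sum is a centered Gaussian of variance $n(n-1)$. Hence
$$\mathbb P\{d_{1\cdot}\ge2n\}\ge\mathbb P\big\{|g|\ge2\sqrt{n/(n-1)}\big\}\longrightarrow\mathbb P\{|g|\ge2\}>0.$$
The discrepancy comes from giving $(n-1)z_i$ the variance $(n-1)\sigma_2^2$ in place of $(n-1)^2\sigma_2^2$. In particular, Theorem 2(i) cannot be obtained by substituting (3) into Theorem 2(ii).

3. **Repeated labels.** VPR justify the independence of the coordinates of $y$ by taking one-hot labels and a Gaussian direction. This requires distinct labels, and without them (2) can fail for the values (3). Let half the labels be $(1,0)$ and half $(0,1)$, let $v=(g_1,g_2)$ be standard normal, and take $\sigma_1=\sigma_2=1$ and $t_1=t_2=2$. Then $T=\frac n2|g_1-g_2|\,d_{\cdot\cdot}$. The mean of $d_{\cdot\cdot}/n^2$ tends to $2/\sqrt\pi$ and its variance is $O(1/n)$, so
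$$\mathbb P\{T\ge4n^3\}\longrightarrow\mathbb P\{|g_1-g_2|\ge4\sqrt\pi\}>0,$$
whereas $n(\alpha_1+\alpha_2)\to0$. Repeated labels are covered by Theorem 2(ii) and, for the unit directions that define the estimator, by Corollary 3.

## References

Huang, C. and Huo, X. (2017). A statistically and numerically efficient independence test based on random projections and distance covariance. arXiv:1701.06054.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *The Annals of Statistics*, 42(6):2382–2412.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *The Annals of Statistics*, 35(6):2769–2794.

Vepakomma, P., Amiri, M. M., Canonne, C. L., Raskar, R., and Pentland, A. (2022). Private independence testing across two parties. arXiv:2207.03652.

Vepakomma, P., Pushpita, S. N., and Raskar, R. (2021). Private measurement of nonlinear correlations between data hosted across multiple parties. arXiv:2110.09670.

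Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
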